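# A Duality-Free Proof of the Convex Formulation of Spiking Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-decay training of a parallel spiking neural network was recently shown to have the same optimal value as a finite Lasso problem over spike patterns. The existing proof passes through a dual problem, a bi-dual over measures and a second dualization. We give a direct proof in three steps: merge neurons with equal spike patterns, copy one neuron across a layer, and delete linearly dependent subnetworks. It uses only norm inequalities and a dimension count. It holds for every loss, convex or not, and requires $nc$ subnetworks rather than $nc+1$ for $n$ samples and $c$ outputs. We recover the accompanying zero-duality-gap theorem from one separating hyperplane. We also show that the same Lasso formula, which has been claimed for densely recurrent threshold networks, fails for them.

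## 1 Introduction

Spiking Neural Networks (SNNs) compute with binary sequences, usually generated by Leaky-Integrate-and-Fire (LIF) neurons. Their training objective is non-convex and discontinuous, and the usual surrogate-gradient methods (Neftci et al., 2019) do not certify optimality.

The manuscript *Globally Optimal Training of Spiking Neural Networks via Parameter Reconstruction*, cited below as [S], identifies the optimum for parallel LIF-SNNs. Its main result, Theorem 3.6, equates the training problem with a Lasso whose columns are the realizable spike patterns. Its proof has five stages:

1. Derive a Lagrangian dual using Fenchel conjugates.
2. Form a bi-dual over measures and invoke Slater's condition.
3. Return to finitely many subnetworks by Carathéodory's theorem.
4. Construct the spike dictionary recursively over layers and timesteps.
5. Dualize again, using Slater's condition and Fenchel's identity, to obtain the Lasso.

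Neither side of the resulting equality involves a dual variable. We compare the two sides directly, by converting each feasible point of one into a feasible point of the other that is at least as good.

This paper makes three contributions.

- **Proof.** We prove the main theorem of [S] for scalar and vector outputs (Theorem 4). Stages 1, 2, 4 and 5 disappear, and stage 3 becomes one paragraph of linear algebra. The complete proof is Appendix A.
- **Duality.** We prove the zero-duality-gap theorems of [S] for feedforward, recurrent and spiking networks in one argument (Theorem 3). The main theorem does not depend on it.
- **Scope.** The proof isolates the one property of LIF layers that matters, namely that a neuron can be copied. Dense recurrence lacks this property, and Theorem 3.4 of [S], the dense analogue of the main theorem, is false as stated (Proposition 5).

## 2 Related Works

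### 2.1 Convex Formulations of Threshold and Spiking Networks

Convex duality for parallel networks is developed by Wang et al. (2021) and Ergen & Pilanci (2021). Ergen et al. (2023) obtain a Lasso over activation patterns for feedforward threshold networks whose subnetworks each end in one neuron. The extension to recurrent and spiking networks is the subject of [S]. The same LIF and dense recurrent statements appear as Theorems 3.5 and 3.3 of Udupi et al. (2026), whose main text also derives them through the dual and bi-dual. Our comparison of proof stages refers to the appendices of [S].

### 2.2 Sparse Representations of Parallel Networks

Viewing training as a sparse selection among all possible hidden units goes back to Bengio et al. (2005). Bounds on the support of $\ell_1$-regularized solutions are standard (Rosset et al., 2007; Tibshirani, 2013). Haeffele & Vidal (2015, Proposition 11) bound the number of parallel branches by the dimension of the prediction space. Our Lemma 2 is this known bound, proved by the classical elimination step behind Carathéodory's theorem.

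The equal splitting of a coefficient over the last layer appears in Algorithm 1 of [S], and copying is implicit in its evaluation of the dual constraint. Our contribution is to show that these elementary operations already prove the theorem, and to show where they stop working.

## 3 Convex Formulation of Spiking Neural Network Training

### 3.1 Notation and Preliminaries

Fix inputs $X^1,\dots,X^T\in\mathbb R^{n\times m_0}$, a parameter $\beta>0$ and a loss $\mathcal L:\mathbb R^{n\times c}\to\mathbb R\cup\{+\infty\}$, with the labels absorbed into $\mathcal L$. Let $\sigma(x)=\mathbb I\{x\ge0\}$ act entrywise.

All subnetworks have the same architecture, with $L-1$ hidden layers and $m=m_{L-1}$ neurons in the last one. Hidden parameters $\theta$ determine the output $\Phi(\theta)\in\{0,1\}^{n\times m}$ of that layer at time $T$. A *$K$-parallel network* is a list $\mathcal N=(\theta_k,W_k)_{k=1}^K$ with readouts $W_k\in\mathbb R^{m\times c}$. Its prediction and penalty are

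$$f(\mathcal N)=\sum_{k=1}^K\Phi(\theta_k)W_k,\qquad \rho(\mathcal N)=\sum_{k=1}^K\|W_k\|.$$

Norms are Euclidean or Frobenius unless stated otherwise. The theorems of [S] that we reprove concern the *reduced training problem*

$$p_K=\inf_{\mathcal N\ K\text{-parallel}}\ \mathcal L(f(\mathcal N))+\beta\rho(\mathcal N).\tag{1}$$

For completeness, we record its known relation to weight decay.

**Proposition 1** (Reduction to readout norms; Ergen et al., 2023; [S]). *Under the conventions of Appendix C, the weight-decay objective has infimum $p_K$.*

The following lemma is the only one we need.

**Lemma 2** (Pruning). *Let $K\ge nc$, and use any norm on the readouts. For every network $\mathcal N$ with finitely many subnetworks, there is a $K$-parallel network $\mathcal N'$ with $f(\mathcal N')=f(\mathcal N)$ and $\rho(\mathcal N')\le\rho(\mathcal N)$.*

See Appendix A.1 for the proof.

### 3.2 Threshold Recurrent Networks

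A recurrent threshold subnetwork is defined by

$$H_l^t=\sigma\big(H_{l-1}^tP_{l,\mathrm{in}}+H_l^{t-1}P_{l,\mathrm{rec}}\big),\qquad H_0^t=X^t,\quad H_l^0=0,$$

with $\Phi(\theta)=H_{L-1}^T$. The next theorem uses only that $\Phi$ is a Borel map with finitely many values $F_1,\dots,F_Q$. It therefore covers feedforward and spiking subnetworks too.

Allow any readout norm, with dual norm $\|\cdot\|_*$. Define the dual, the bi-dual and a finite block program by

$$d^*=\sup\Big\{-\mathcal L^*(-\lambda):\ \|\Phi(\theta)^\top\lambda\|_*\le\beta\ \text{ for all }\theta\Big\},$$

$$p_\infty=\inf_\mu\ \mathcal L\Big(\int\Phi(\theta)A\,d\mu(\theta,A)\Big)+\beta\|\mu\|_{\mathrm{TV}},$$

$$p_{\mathrm{blk}}=\inf_{W_1,\dots,W_Q}\ \mathcal L\Big(\sum_{h=1}^QF_hW_h\Big)+\beta\sum_{h=1}^Q\|W_h\|.$$

Here $\lambda\in\mathbb R^{n\times c}$ and $-\mathcal L^*(-\lambda)=\inf_Z\{\mathcal L(Z)+\langle\lambda,Z\rangle\}$. The variable $\mu$ is a finite signed Borel measure on pairs $(\theta,A)$ with $A\in\mathbb R^{m\times c}$ and $\|A\|\le1$. These pairs parameterize the atoms of [S, Appendix B].

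**Theorem 3** (Zero duality gap). *For every loss and every $K\ge nc$,*

$$p_K=p_\infty=p_{\mathrm{blk}}.$$

*If $\mathcal L$ is real-valued and convex, this common value equals $d^*$, and the dual supremum is attained whenever it is finite.*

This gives Theorems 3.2 and 3.3 of [S]. See Appendix B for the proof.

### 3.3 Spiking Neural Networks

In an LIF subnetwork, neuron $j$ of layer $l$ has membrane potentials $u_j^t\in\mathbb R^n$ and spikes $s_j^t\in\{0,1\}^n$ given by

$$u_j^t=S_{l-1}^tw_j+b_ju_j^{t-1}-r_js_j^{t-1},\qquad s_j^t=\sigma(u_j^t).\tag{2}$$

The matrix $S_l^t$ has columns $s_j^t$, with $S_0^t=X^t$ and $\Phi(\theta)=S_{L-1}^T$. This is the recurrence of [S, §3.3], written column by column.

The parameters of a neuron are its input weights $w_j$, leak $b_j$, reset $r_j$ and initial state. Each last-layer neuron chooses these freely from one common admissible set. This includes the full LIF parameter space of [S], as well as leaks, resets or initial states fixed at values shared by the layer.

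The *complete spike dictionary* $D=[d_1,\dots,d_M]$ lists every vector that occurs as a column of some $\Phi(\theta)$, as in [S, Appendix E.2]. Such a $\theta$ is a *witness* of that column. Since the columns are binary, $M\le2^n$. For $V\in\mathbb R^{M\times c}$ with rows $v_i$, set

$$J(V)=\mathcal L(DV)+\frac{\beta}{\sqrt m}\sum_{i=1}^M\|v_i\|.\tag{3}$$

For scalar outputs the sum is $\|V\|_1$, so (3) is exactly the objective of [S, Theorem 3.6].

**Theorem 4** (Main theorem: finite formulation for LIF-SNNs). *For every loss and every $K\ge nc$,*

$$p_K=\inf_VJ(V).$$

*One infimum is attained if and only if the other is. Both are attained when $\mathcal L$ is lower semicontinuous and bounded below.*

See Appendix A.2 for the proof. When $\mathcal L$ is convex, (3) is a finite convex program. We thus obtain [S, Theorem 3.6] with $K^*\le n$ for scalar outputs and $K^*\le nc$ in general.

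### 3.4 Parameter Reconstruction

The proof also recovers an optimal network from a minimizer $V$ of (3). For each nonzero row $v_i$, take a witness of $d_i$ and copy the neuron that emits $d_i$ across the last layer. Give every copy the readout row $v_i/m$, and then apply Lemma 2. The copying is needed because the other neurons of an arbitrary witness may emit other patterns.

Three variants follow from the same proof.

- **Supervision at every timestep** ([S, Appendix D.5]). Let $\Phi$ stack $S_{L-1}^1,\dots,S_{L-1}^T$ vertically. Copying preserves entire spike trains, so the theorem holds with $nT$ in place of $n$.
- **Entrywise $\ell_q$ readout norms.** Replace Cauchy–Schwarz by Hölder's inequality. The penalty in (3) becomes $\beta m^{1/q-1}\sum_i\|v_i\|_q$.
- **Separately penalized outputs.** If the readout norm is the sum of the Euclidean column norms, apply the scalar estimates to each column. The penalty becomes $\beta m^{-1/2}\sum_{i,j}|V_{ij}|$.

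## 4 Analysis of the Hypotheses

Copying uses two features of the last layer: its neurons do not interact, and they have the same admissible parameters. Neither feature can simply be dropped.

**Proposition 5** (Failure without copying). *In each setting below, there is an instance with squared loss, $n=m=T=L=2$ and $c=1$ such that $\inf_VJ(V)<p_K$ for every $K$:*

*(a) recurrent threshold networks with unrestricted recurrent matrices;*

*(b) LIF networks whose last-layer leaks are frozen at different values.*

See Appendix D for the proof. Part (a) contradicts [S, Theorem 3.4]. The argument in [S, Appendix C.4] lets all last-layer neurons attain the best dictionary column simultaneously, which can be impossible when they interact. That step is valid for the LIF layers of §3.3. For dense recurrence, the block program of Theorem 3 is a correct finite replacement.

## 5 Conclusion

The convex formulation of parallel LIF-SNN training follows from merging, copying and pruning. The factor $1/\sqrt m$ comes from the equality case of Cauchy–Schwarz, and the number of subnetworks comes from the dimension of the prediction space. The equivalence does not use convexity of the loss.

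**Limitations.** The dictionary may still have $2^n$ columns, so the proof gives no efficient training algorithm. As in [S], the subnetworks must be parallel. The attainment statements concern the reduced problem (1), since the original weight-decay infimum need not be attained.

## References

[S] Anonymous. Globally optimal training of spiking neural networks via parameter reconstruction. Manuscript under review.

Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, and P. Marcotte. Convex neural networks. *NIPS*, 2005.

T. Ergen, H. I. Gulluk, J. Lacotte, and M. Pilanci. Globally optimal training of neural networks with threshold activation functions. *ICLR*, 2023. arXiv:2303.03382.

T. Ergen and M. Pilanci. Path regularization: A convexity and sparsity inducing regularization for parallel ReLU networks. arXiv:2110.09548, 2021.

B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

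E. O. Neftci, H. Mostafa, and F. Zenke. Surrogate gradient learning in spiking neural networks. arXiv:1901.09948, 2019.

S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.

W. Rudin. *Functional Analysis*, second edition. McGraw-Hill, 1991.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013. arXiv:1206.0313.

H. Udupi, C. Ang, S. Kim, X. Yang, and C. Zhai. Convex optimization of spiking neural networks with global and approximation guarantees. arXiv:2605.08022, 2026.

Y. Wang, T. Ergen, and M. Pilanci. Parallel deep neural networks have zero duality gap. arXiv:2110.06482, 2021.

# Appendix

## A Proof of the Main Theorem

### A.1 Proof of Lemma 2

Delete all subnetworks with zero readout. If more than $nc$ remain, their outputs are linearly dependent in $\mathbb R^{n\times c}$, so

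$$\sum_ka_k\Phi(\theta_k)W_k=0\qquad\text{for some }a\ne0.$$

Choose the sign of $a$ so that $\sum_ka_k\|W_k\|\ge0$. Then some $a_k$ is positive, and we may rescale so that $\max_ka_k=1$. Replace each $W_k$ by $(1-a_k)W_k$. The prediction is unchanged, the penalty becomes $\sum_k(1-a_k)\|W_k\|\le\sum_k\|W_k\|$, and at least one readout vanishes. Repeat until at most $nc$ subnetworks remain, then add subnetworks with zero readout to reach $K$. ∎

### A.2 Proof of Theorem 4

*From a network to coefficients.* Given $\mathcal N$, let $v_i$ be the sum of the readout rows of all last-layer neurons, in all subnetworks, that emit $d_i$. Then $DV=f(\mathcal N)$. The triangle and Cauchy–Schwarz inequalities give

$$\sum_i\|v_i\|\le\sum_k\sum_{j=1}^m\|W_k[j,:]\|\le\sqrt m\sum_k\|W_k\|.$$

Hence $J(V)\le\mathcal L(f(\mathcal N))+\beta\rho(\mathcal N)$.

*From coefficients to a network.* Given $V$, choose for each $i$ a subnetwork in which some last-layer neuron emits $d_i$. Give that neuron's parameters to all $m$ neurons of the layer, and call the result $\theta_i$. By (2), a neuron's spikes depend only on its own parameters and the preceding layer, so $\Phi(\theta_i)=d_i\mathbf 1_m^\top$. The readout $W_i=\mathbf 1_mv_i/m$ satisfies

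$$\Phi(\theta_i)W_i=d_iv_i,\qquad\|W_i\|=\|v_i\|/\sqrt m.$$

These $M$ subnetworks form a network with objective exactly $J(V)$. Lemma 2 turns it into a $K$-parallel network with objective at most $J(V)$.

The two conversions show that the infima agree, and they send minimizers to minimizers. If $\mathcal L$ is lower semicontinuous and bounded below, then $J$ has compact sublevel sets and attains its infimum. ∎

## B Proof of Theorem 3

*The three primal values.* A network defines the measure $\mu=\sum_{k:W_k\ne0}\|W_k\|\,\delta_{(\theta_k,W_k/\|W_k\|)}$, which has the same prediction and penalty. Thus $p_\infty\le p_K$.

A measure defines blocks $W_h=\int_{\{\Phi(\theta)=F_h\}}A\,d\mu$, which give the same prediction and satisfy $\sum_h\|W_h\|\le\|\mu\|_{\mathrm{TV}}$. Thus $p_{\mathrm{blk}}\le p_\infty$.

Blocks define a $Q$-parallel network, so Lemma 2 gives $p_K\le p_{\mathrm{blk}}$. Call the common value $p$. By Lemma 2, it is also the infimum over networks of all finite sizes.

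*Weak duality.* If $\lambda$ is dual feasible, then $\langle\lambda,f(\mathcal N)\rangle\le\beta\rho(\mathcal N)$ for every network. Therefore

$$-\mathcal L^*(-\lambda)\le\mathcal L(f(\mathcal N))+\langle\lambda,f(\mathcal N)\rangle\le\mathcal L(f(\mathcal N))+\beta\rho(\mathcal N),$$

and $d^*\le p$. This settles the case $p=-\infty$.

*Strong duality.* Let $\mathcal L$ be real-valued and convex, hence continuous. Since $p\le\mathcal L(0)$, we may assume that $p$ is finite. In $\mathbb R^{n\times c}\times\mathbb R$, consider

$$C=\{(f(\mathcal N),\beta\rho(\mathcal N)):\mathcal N\text{ a finite network}\},\qquad E=\{(Z,t):\mathcal L(Z)+t<p\}.$$

The set $C$ is a convex cone, because networks can be concatenated and their readouts scaled. The set $E$ is nonempty, open, convex and disjoint from $C$.

We use the separating hyperplane theorem: for disjoint nonempty convex sets $C,E$ with $E$ open, there are a linear functional $\ell$ and a number $\gamma$ such that $\ell\le\gamma$ on $C$ and $\ell>\gamma$ on $E$ (Rudin, 1991, Theorem 3.4(a)). Since $C$ is a cone containing $0$, we can take $\gamma=0$.

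Write $\ell(Z,t)=\langle\lambda,Z\rangle-at$. The point $(0,t)$ lies in $E$ for sufficiently negative $t$, so $a>0$. Normalize $a=1$.

Applying $\ell\le0$ to single subnetworks gives $\langle\lambda,\Phi(\theta)W\rangle\le\beta\|W\|$ for all $\theta$ and $W$, so $\lambda$ is dual feasible. Applying $\ell>0$ on $E$ and letting $t\uparrow p-\mathcal L(Z)$ gives $\mathcal L(Z)+\langle\lambda,Z\rangle\ge p$ for all $Z$. Hence $-\mathcal L^*(-\lambda)\ge p$, and $\lambda$ attains $d^*=p$. ∎

## C Proof of Proposition 1

This is the scaling argument of Ergen et al. (2023) and [S].

*Conventions.* Each neuron in layers $1,\dots,L-2$ has an *inner amplitude* multiplying the signal it sends along its outgoing weights. Subnetwork $k$ has one readout amplitude $\alpha_k$ multiplying $W_k$, as in [S, Appendix A.2]. Initial states are zero and leaks are unpenalized. Resets act on the binary spikes and may be rescaled by any positive factor. The weight-decay objective is the loss plus

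$$\frac\beta2\sum_k\big(\alpha_k^2+\|W_k\|^2+\eta_k\big),$$

where $\eta_k$ is the sum of squares of the hidden weights, resets and inner amplitudes of subnetwork $k$.

*Lower bound.* Absorb every amplitude into the weights it multiplies. The prediction is unchanged, and $\|\alpha_kW_k\|\le\frac12(\alpha_k^2+\|W_k\|^2)$. The weight-decay objective is therefore at least $p_K$.

*Upper bound.* Given a network in (1), write $W_k=\alpha_kW_k'$ with $\alpha_k=\|W_k'\|=\|W_k\|^{1/2}$. Set all inner amplitudes to $\varepsilon>0$, and multiply the weights leaving those neurons by $\varepsilon$. Multiply all other hidden weights and all resets by $\varepsilon^2$.

By induction over layers and time, every pre-activation or membrane potential is multiplied by $\varepsilon^2$, so no spike changes. The weight-decay penalty is $\beta\sum_k\|W_k\|+O(\varepsilon^2)$. Let $\varepsilon\to0$. ∎

## D Proof of Proposition 5

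Inputs are scalar, and the two neurons have input weights $w_1,w_2$. We first show that in both settings $e=(0,1)^\top$ belongs to the dictionary, although no $\Phi(\theta)$ has both columns equal to $e$.

*(a)* Let sample $i\in\{1,2\}$ be the input sequence $(-1,i)$. The first hidden state is $(\sigma(-w_1),\sigma(-w_2))$ on both samples. Neuron $j$ therefore ends with output $\sigma(iw_j+g_j)$, where its recurrent input $g_j$ does not depend on $i$.

Take $(w_1,w_2)=(1,-1)$, a recurrent weight $-3/2$ from neuron 2 to neuron 1, and all other recurrent weights zero. Then neuron 1 emits $e$. On the other hand, any neuron emitting $e$ must have $w_j>0$. If both did, the first hidden state would vanish, so $g_1=g_2=0$ and both would emit $(1,1)^\top$, a contradiction.

*(b)* Let sample $i$ be $(i,0)$. Fix leaks $b_1=0$ and $b_2=1/2$, resets $1$, and zero initial states. Neuron $j$ ends with output $\sigma(b_jiw_j-\sigma(w_j))$. Neuron 1 always emits a constant column, whereas neuron 2 emits $e$ when $w_2=3/2$.

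*The gap.* In either setting, take

$$y=(-1,2)^\top,\qquad\mathcal L(z)=\tfrac12\|z-y\|^2,\qquad\beta=\sqrt5.$$

We have $y^\top e=2$, and $|y^\top d|\le1$ for every other binary column $d$. Since $e$ occurs at most once in $\Phi(\theta)$, it follows that $\|\Phi(\theta)^\top y\|\le\sqrt5=\beta$. Every network thus satisfies

$$\mathcal L(f(\mathcal N))+\beta\rho(\mathcal N)\ge\tfrac52-y^\top f(\mathcal N)+\beta\rho(\mathcal N)\ge\tfrac52.$$

Zero readouts give equality, so $p_K=5/2$ for every $K$. In (3), put the coefficient $2-\sqrt{5/2}$ on $e$ and zero elsewhere. This gives

$$J(V)=\sqrt{10}-\tfrac34<\tfrac52.\qquad∎$$
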